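\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\inte}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par}

\begin{document}

\begin{frontmatter}

\title{Sharp Reaching Times Across Uncertainty Levels for Set Attractivity of Discrete-Time Nonlinear Switched Systems}
\author{Claude}
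\date{Autonomous unpublished manuscript}

\begin{abstract}
A robust control contractive set of an uncertain switched system is known to be locally attractive. We determine how long the attraction can take. To continuous dynamics on a compact subset of $\R^n$, $n\ge2$, we add a disturbance in $\rho\bB$, where $\bB$ is a convex body around the origin. Let $T(\rho,\delta)$ be the number of steps needed at level $\rho$ to reach a closed target from all states that can still approach it at level $\rho+\delta$. An invariant target, contractive or not, attracts these states in that time. We show that the levels share one budget: over any $\delta$-separated family of levels in $[a,1]$, $a>0$, the times \emph{sum} to $O(1/v(\delta))$, where $v(\delta)$ is the least volume of a cap of $\bB$ of depth $\delta$. Conversely, every division of a budget of this order is met by some Lipschitz system with a contractive target. When $\bB$ is the Euclidean ball, the growth exponent of $T$ in $1/\delta$ is at most $(n+1)/2$ at every level in $(0,1]$, is at most $(n-1)/2$ at almost every such level, and reaches $(n+1)/2-s$ only on a set of Hausdorff dimension at most $s$. A single Lipschitz system attains all three bounds.
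\end{abstract}

\end{frontmatter}

\section{Introduction}
A switched system evolves according to one of several modes \citep{liberzon2003}. When the mode is chosen by a controller, as in the scheduling of drug therapies, a basic task is to bring the state into a target set and keep it there despite uncertainty. The time this takes is both the duration of the transient and the number of backward reachable sets that must be computed to design the switching law.

Set-theoretic methods for this task go back to minimax reachability \citep{bertsekas1971,blanchini2015}, and they characterise stabilisability of linear switched systems \citep{fiacchini2014}. For uncertain nonlinear switched systems, the main theorem of \cite{anderson2025} states that a robust control contractive set is robustly locally attractive, under a law built from its controllable sets. Those authors note that the law requires sufficiently many such sets, and they give no estimate of how many.

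The closest quantitative information we know of comes from robustly complete synthesis. For Lipschitz systems, \cite{liu2018} and \cite{li2018} show that a specification which remains feasible when the disturbance is enlarged by $\delta$ can be enforced using a partition with mesh proportional to $\delta$. Counting its cells bounds the reaching time by $O(\delta^{-n})$, separately for each disturbance size. Recent work treats robustness margins of symbolic controllers \citep{aitsi2026}, lower bounds on the size of abstractions of deterministic systems \citep{delimpaltadakis2025}, and openness and uniformity of robust domains of attraction for uncontrolled systems \citep{serry2026}. To our knowledge, sharp reaching times, and their dependence on the size of the uncertainty, have not been determined.

Here, we embed the system in a family indexed by the level $\rho\ge0$ of an additive disturbance of convex shape, with the given system at $\rho=0$. We prove that \emph{a system cannot be very slow at many levels}: the sum of the reaching times over $\delta$-separated levels in $[0,1]$ obeys, up to a constant, the bound that is already sharp for the lowest of them alone (Theorem~\ref{th:main}). The theorem recovers the attractivity result of \cite{anderson2025}, with a time bound on each compact subset of the domain of attraction, and it also applies to invariant sets that are not contractive. For Euclidean disturbances and $n\ge2$, the exponent $n$ given by cell counting is replaced as follows (Corollary~\ref{cor:typical}):
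\begin{center}
\begin{tabular}{lc}
\hline
level & exponent of $1/\delta$ at most\\
\hline
$\rho=0$ & $n$\\
every $\rho\in(0,1]$ & $(n+1)/2$\\
off a set of dimension $s<1$ & $(n+1)/2-s$\\
almost every $\rho\in(0,1]$ & $(n-1)/2$\\
\hline
\end{tabular}
\end{center}
No Lipschitz assumption is needed. A case study shows that no entry can be lowered, even for Lipschitz systems with a contractive target (Theorem~\ref{th:sharp}).

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $\N_q=\{1,\dots,q\}$. The Euclidean distance from $x$ to a set $\Omega$ is $d(x,\Omega)$, the interior relative to $\X$ is $\inte_\X$, Lebesgue measure is $\vol$, and Hausdorff dimension is $\dim_H$. For sets, $A\pm B=\{a\pm b\colon a\in A,\,b\in B\}$. A convex body is a compact convex set with nonempty interior. The symbol $C_n$ denotes positive constants that depend only on $n$, and $\asymp$ means equality up to constant factors.

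\section{System Class and Preliminaries}\label{sec:prelim}
As in \cite{anderson2025}, we consider
\begin{equation}\label{eq:sys}
x(k+1)=f_{\sigma(k)}(x(k),w(k)),
\end{equation}
with $\sigma(k)\in\N_q$ and $w(k)\in\W$, where $\X\subset\R^n$ and $\W$ are nonempty and compact and each $f_\sigma\colon\X\times\W\to\X$ is continuous. Throughout, $n\ge2$ and the target $\Omega\subseteq\X$ is nonempty and closed.

Fix a convex body $\bB\subset\R^n$ with the origin in its interior. At \emph{level} $\rho\ge0$, the possible successors of $x$ in mode $\sigma$ are
\[
\bPhi_\rho(x,\sigma):=\big(f_\sigma(x,\W)+\rho\bB\big)\cap\X .
\]
Level $0$ is system~\eqref{eq:sys}. If $f_\sigma(x,w)=g_\sigma(x)$ and $g_\sigma(\X)+\rho\bB\subseteq\X$, then level $\rho$ is the additive system $x^+=g_\sigma(x)+w$, $w\in\rho\bB$. A \emph{strategy} chooses the mode from the current and past states; all switching is understood in this feedback sense.

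\begin{definition}\textbf{(Controllable sets.)}
For $S\subseteq\X$, let
\[
\bC_\rho(S):=\{x\in\X\colon \bPhi_\rho(x,\sigma)\subseteq S\text{ for some }\sigma\},
\]
$\bC^0_\rho(S):=S$ and $\bC_\rho^{k+1}(S):=S\cup\bC_\rho(\bC^k_\rho(S))$. We write $\kappa_\rho(x)$ for the least $k$ with $x\in\bC^k_\rho(\Omega)$, or $\infty$ if there is none.
\end{definition}

By induction, $\bC_\rho^k(S)$ consists of the states from which some strategy guarantees a visit to $S$ within $k$ steps. These sets increase with $k$ and $S$, and $\bC^k_\rho(\bC^l_\rho(S))\subseteq\bC_\rho^{k+l}(S)$.

\begin{definition}\textbf{(RCIS and RCCS.)}
At level $\rho$, the set $\Omega$ is a \emph{robust control invariant set} (RCIS) if $\Omega\subseteq\bC_\rho(\Omega)$, and a \emph{robust control contractive set} (RCCS) if $\Omega\subseteq\bC_\rho(\inte_\X\Omega)$.
\end{definition}

For a RCIS and $\kappa_\rho(x)<\infty$, the law of \cite{anderson2025} reads
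\begin{equation}\label{eq:law}
\sigma_\rho(x):=\min\{\sigma\colon\bPhi_\rho(x,\sigma)\subseteq\bC_\rho^{k}(\Omega)\},
\end{equation}
with $k=\max\{\kappa_\rho(x)-1,0\}$. It brings $x$ into $\Omega$ within $\kappa_\rho(x)$ steps and keeps it there. No strategy guarantees a shorter time.

\begin{definition}\textbf{(Domains of attraction and approach.)}
The \emph{domain of attraction} $\bD_\rho$ is the set of states from which some strategy ensures $d(x(k),\Omega)\to0$ for all level-$\rho$ trajectories. The \emph{domain of approach} $\bA_\rho$ is defined likewise, with the weaker requirement $\inf_k d(x(k),\Omega)=0$. The target is \emph{robustly locally attractive} at level $\rho$ if $\Omega\subseteq\inte_\X\bD_\rho$.
\end{definition}

Both domains shrink as $\rho$ grows, and
\begin{equation}\label{eq:A}
\Omega\cup\bD_\rho\subseteq\bA_\rho,\qquad \bC_\rho(\bA_\rho)\subseteq\bA_\rho .
\end{equation}
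The function $\kappa_\rho$ may be unbounded on $\bD_\rho$, so we measure it on the states that have a given margin.

\begin{definition}\textbf{(Reaching time at margin $\delta$.)}
For $\delta>0$,
\[
T(\rho,\delta):=\sup\{\kappa_\rho(x)\colon x\in\bA_{\rho+\delta}\}.
\]
\end{definition}

Note that $T$ is non-increasing in $\delta$. For a contractive target, a margin is always available.

\begin{proposition}\label{pr:rccs}
If $\Omega$ is a RCCS at level $\rho$, then $\bD_\rho=\bA_\rho=\bigcup_k\bC^k_\rho(\Omega)$. This set is open in $\X$, and each of its compact subsets lies in $\bA_{\rho+\delta}$ for all small $\delta>0$.
\end{proposition}
\begin{proof}
For $r\ge0$, put $U_0^r=\inte_\X\Omega$ and $U^r_{k+1}=\bC_r(U_k^r)$, so that $U_k^r\subseteq\bC^k_r(\Omega)\subseteq\bA_r$. The set $O_k=\{(x,r)\colon x\in U_k^r\}$ is open in $\X\times[0,\infty)$, by induction. Indeed, $(x,r)\notin O_{k+1}$ means that, for every $\sigma$, some $(w,u)\in\W\times\bB$ gives a point $z=f_\sigma(x,w)+ru\in\X$ with $(z,r)\notin O_k$. This condition is closed, since $\W\times\bB$ is compact.

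Contractivity gives $U_0^\rho\subseteq\Omega\subseteq U_1^\rho$. Hence the $U_k^\rho$ increase, $\bC_\rho^k(\Omega)\subseteq U^\rho_{k+1}$, and $U:=\bigcup_kU_k^\rho=\bigcup_k\bC_\rho^k(\Omega)$ is open. Law~\eqref{eq:law} shows that $U\subseteq\bD_\rho\subseteq\bA_\rho$. If $x\notin U$, no set $\bPhi_\rho(x,\sigma)$ lies in $U$, because by compactness it would lie in some $U_k^\rho$. The uncertainty can thus keep the state in the compact set $\X\setminus U$, which misses $\Omega$, and so $x\notin\bA_\rho$. Finally, a compact subset of $U$ lies in some $U_k^\rho$, and hence in $U_k^{\rho+\delta}$ for small $\delta$, as $O_k$ is open.
\end{proof}

\section{Reaching times for set attractivity}\label{sec:main}
Our bounds are expressed through the following quantity.

\begin{definition}\textbf{(Cap volume.)}
Let $\ell$ range over the linear functionals with $\max_\bB\ell=1$. For $\delta\in(0,1]$ and $\rho\in[0,1]$,
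\begin{align*}
v(\delta)&:=\min_\ell\vol\{z\in\bB\colon\ell(z)\ge1-\delta\},\\
V_\rho(\delta)&:=\min_\ell\vol\{z\in(\rho+\delta)\bB\colon\ell(z)\ge\rho\}\\
&\phantom{:}=(\rho+\delta)^n\,v\big(\delta/(\rho+\delta)\big).
\end{align*}
\end{definition}

The minima exist by continuity and compactness, and are positive. We need to know how they scale.

\begin{proposition}\label{pr:scale}
For $\delta,\eta\in(0,1]$,
\begin{equation}\label{eq:scale}
\eta^n\,v(\delta)\le v(\eta\delta)\le C_n\,\eta^{(n+1)/2}\,v(\delta).
\end{equation}
The same inequalities hold for each $V_\rho$.
\end{proposition}
\begin{proof}
The homothety of ratio $\eta$ centred at a maximiser of $\ell$ sends the cap of depth $\delta$ into the cap of depth $\eta\delta$. This gives the first inequality.

For the second, we may assume $\eta\le1/3$, since $v$ is non-decreasing. Let $H=\{z\in\bB\colon\ell(z)\ge1-\delta\}$ have volume $v(\delta)$. By John's theorem, $H$ lies in an ellipsoid $\{\|z-c\|_*\le1\}$ of volume at most $n^nv(\delta)$, where $\|\cdot\|_*$ comes from an inner product. Let $p$ maximise $\ell(z)+\frac{\delta}{16}\|z-c\|_*^2$ over $H$, so that $\ell(p)\ge1-\delta/16$. Set $\ell'(z)=\ell(z)+\frac\delta8\langle p-c,z\rangle_*$. For $z\in H$, expanding the square and using $\|p-z\|_*\le2$ give, respectively,
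\begin{gather}
\ell'(p-z)\ge\tfrac{\delta}{16}\|p-z\|_*^2,\label{eq:q1}\\
|\ell'(p-z)-\ell(p-z)|\le\delta/4.\label{eq:q2}
\end{gather}
The point $z_0=(1-\delta/2)p$ lies in $H$, so \eqref{eq:q2} yields $7/16\le\ell'(p)\le3/2$. Thus $\ell'(p-z_0)\ge7\delta/32$, and the dual norm of $\ell'$ is at least $\delta/10$.

If $z\in\bB\setminus H$, the segment from $p$ to $z$ contains a point $z_1$ with $\ell(z_1)=1-\delta$, and \eqref{eq:q2} gives $\ell'(p-z)\ge\ell'(p-z_1)\ge11\delta/16$. Together with \eqref{eq:q1}, this shows that $\max_\bB\ell'=\ell'(p)$. On the cap of depth $\eta\delta$ defined by $\ell'/\ell'(p)$ we have $0\le\ell'(p-z)\le3\eta\delta/2\le\delta/2$, so this cap lies in $H$. In the norm $\|\cdot\|_*$, it is therefore contained in a ball of radius $\sqrt{24\eta}$, by \eqref{eq:q1}, and in a slab of width $15\eta$. Its volume is at most $C_n\eta^{(n+1)/2}v(\delta)$.

For $V_\rho$, put $\theta=(\rho+\eta\delta)/(\rho+\delta)\in[\eta,1]$ and apply \eqref{eq:scale} with ratio $\eta/\theta$. The quotient $V_\rho(\eta\delta)/V_\rho(\delta)$ lies between $\eta^n$ and $C_n\theta^n(\eta/\theta)^{(n+1)/2}\le C_n\eta^{(n+1)/2}$.
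\end{proof}

Translating a cap along a maximiser of $\ell$ shows that $V_\rho$ is non-decreasing in $\rho$. With \eqref{eq:scale}, we obtain
\begin{equation}\label{eq:Vv}
(\rho/2)^nv(\delta)\le V_\rho(\delta)\le2^nv(\delta),
\end{equation}
while $V_0(\delta)=v(1)\delta^n$. For a ball or an ellipsoid, $v(\delta)\asymp\delta^{(n+1)/2}$. For a polytope, a cap at a vertex and \eqref{eq:scale} give $v(\delta)\asymp\delta^n$.

Next, we compare caps with the symmetric regions of \cite{macbeath1952}. Comparisons of this kind are classical \citep{barany1988}. The form below is a variant of an inequality of \cite{milman2000}, and we include a short entropy proof in the spirit of \cite{huang2022}.

\begin{proposition}\label{pr:sym}
Let $K$ be a convex body with $0$ in its interior, such that $\vol\{z\in K\colon\theta^\top z\ge0\}\ge V$ for all $\theta\in\R^n$. Then $\vol(K\cap(-K))\ge2^{-n}V$.
\end{proposition}
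\begin{proof}
The function $\theta\mapsto\int_Ke^{\theta^\top z}dz$ is coercive. Let $\theta$ be a minimiser and $Z\ge V$ the minimum. The density $e^{\theta^\top z}/Z$ on $K$ has mean zero. The sum $Y$ of two independent samples has density $\pi(y)=e^{\theta^\top y}\mu(y)/Z^2$ on $2K$, where $\mu(y)=\vol(K\cap(y-K))$ is log-concave by the Brunn--Minkowski inequality. Also $\tilde\pi(y)=e^{\theta^\top y/2}/(2^nZ)$ is a probability density on $2K$. Non-negativity of relative entropy, $\mathbb{E}Y=0$ and Jensen's inequality give
\[
0\le\mathbb{E}\log\frac{\pi(Y)}{\tilde\pi(Y)}=\mathbb{E}\log\frac{2^n\mu(Y)}{Z}\le\log\frac{2^n\mu(0)}{Z}.
\]
Hence $\mu(0)\ge2^{-n}V$.
\end{proof}

We now bound the length of certain ordered packings, which are related to the convexly separated sequences of \cite{artstein2004}. It is essential that the radii may vary along the sequence.

\begin{proposition}\label{pr:pack}
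Let $a\in[0,1]$ and $\varepsilon\in(0,1]$. For $i=1,\dots,N$, let $x_i\in\X$, $y_i\in\R^n$ and $r_i\ge a$ satisfy $x_i\in y_i+r_i\bB$ and
\[
x_j\notin y_i+(r_i+\varepsilon)\bB\quad\text{for all }j>i.
\]
Then $N\le4^n\vol(\X-\bB)/V_a(\varepsilon)$.
\end{proposition}
\begin{proof}
Write $x_i=y_i+r_iu_i$ with $u_i\in\bB$, and let $K_i=(a+\varepsilon)\bB-au_i$. By convexity, $x_i+K_i\subseteq y_i+(r_i+\varepsilon)\bB$, so $x_j\notin x_i+K_i$ for $j>i$. The body $K_i$ contains $\varepsilon\bB$. It satisfies the hypothesis of Proposition~\ref{pr:sym} with $V=V_a(\varepsilon)$, because $\ell(au_i)\le a$ whenever $\max_\bB\ell=1$. Therefore
\[
\Lambda_i:=x_i-\tfrac a2u_i+\tfrac12\big(K_i\cap(-K_i)\big)
\]
has volume at least $4^{-n}V_a(\varepsilon)$. Moreover,
\[
\Lambda_i\subseteq x_i-au_i+\tfrac{a+\varepsilon}2\bB,\qquad \Lambda_j\subseteq x_j-\tfrac{a+\varepsilon}2\bB .
\]
A common point of $\Lambda_i$ and $\Lambda_j$, $i<j$, would give $x_j\in x_i+K_i$. The $\Lambda_i$ are thus disjoint subsets of $\X-\bB$.
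\end{proof}

\subsection{Construction of a packing shared by all levels}
We associate an ordered packing with each slow transient, by a greedy selection reminiscent of adaptive polytope approximation \citep{kamenev1992}. Write $E_r(y)=(y+r\bB)\cap\X$, so that $\bPhi_r(x,\sigma)$ is the union of the sets $E_r(y)$ over $y\in f_\sigma(x,\W)$.

\begin{proposition}\label{pr:greedy}
Let $\Omega\subseteq S\subseteq\X$, $\rho\in[0,1]$, $\varepsilon\in(0,1]$ and $\lambda=\rho+\varepsilon/2$. There are $N\in\N$ and points $x_i,y_i\in\X$, $1\le i\le N$, such that:\\
\textbf{(a)} $x_i\in E_\rho(y_i)\setminus S$, and $x_j\notin E_\lambda(y_i)$ for $j>i$;\\
\textbf{(b)} $E_\lambda(y_i)\subseteq\bC^i_\rho(S)$;\\
\textbf{(c)} $\bA_{\rho+\varepsilon}\subseteq\bC_\rho^{N+1}(S)$.
\end{proposition}
\begin{proof}
Start from $S_0=S$. Given $S_i$, let $G_i=S\cup\bC_\rho(S_i)$. If some $y\in\X$ satisfies
\[
E_\lambda(y)\subseteq G_i\quad\text{and}\quad E_\rho(y)\not\subseteq S_i,
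\]
set $y_{i+1}=y$, choose $x_{i+1}\in E_\rho(y)\setminus S_i$, and put $S_{i+1}=S_i\cup E_\lambda(y)$. Otherwise, stop. Property (a) holds by construction, so the procedure stops at some $i=N$ by Proposition~\ref{pr:pack}. By induction, $S_i\subseteq\bC^i_\rho(S)$ and $G_i\subseteq\bC_\rho^{i+1}(S)$, which gives (b).

At termination, $E_\lambda(y)\subseteq G_N$ implies $E_\rho(y)\subseteq S_N$. Taking unions over $y\in f_\sigma(x,\W)$, we get
\begin{equation}\label{eq:closed}
\bC_\lambda(G_N)\subseteq\bC_\rho(S_N)\subseteq G_N .
\end{equation}
Since $\X\setminus G_N$ is bounded, it has a finite subset $F$ that meets $z+\frac\varepsilon2\bB$ for every $z\in\X\setminus G_N$. Let $x\in\X\setminus G_N$. By \eqref{eq:closed}, each $\bPhi_\lambda(x,\sigma)$ contains a point outside $G_N$, so each $\bPhi_{\rho+\varepsilon}(x,\sigma)$ meets $F$. Against any strategy, the uncertainty at level $\rho+\varepsilon$ can therefore keep the trajectory from $x$ in $\{x\}\cup F$. This finite set misses the closed set $\Omega$, so $x\notin\bA_{\rho+\varepsilon}$. Hence $\bA_{\rho+\varepsilon}\subseteq G_N$, which gives (c).
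\end{proof}

The packings that start from $S=\Omega$ at different levels need not be compatible. They become so if each level is charged only for the part of the transient during which the margin doubles. Define
\[
t(\rho,\varepsilon):=\min\{k\colon\bA_{\rho+\varepsilon}\subseteq\bC^k_\rho(\bA_{\rho+2\varepsilon})\},
\]
and $P_a(\varepsilon):=4^n\vol(\X-\bB)/V_a(\varepsilon/2)$. Note that $P_a(\varepsilon)\ge1$, since $V_a\le2^n\vol\bB$.

\begin{proposition}\label{pr:joint}
Let $\varepsilon\in(0,1]$, and let $\mathcal R\subseteq[a,1]$, $a\ge0$, be a set of levels at mutual distance at least $2\varepsilon$. Then
\[
\sum_{\rho\in\mathcal R}\big(t(\rho,\varepsilon)-1\big)\le P_a(\varepsilon).
\]
Also, $T(\rho,\varepsilon)\le1+P_a(\varepsilon)$ for every $\rho\in[a,1]$.
\end{proposition}
\begin{proof}
The last claim follows from Propositions~\ref{pr:pack} and~\ref{pr:greedy} with $S=\Omega$.

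For each $\rho\in\mathcal R$, apply Proposition~\ref{pr:greedy} with $S=\bA_{\rho+2\varepsilon}$. By (c), it gives at least $t(\rho,\varepsilon)-1$ pairs. Let $\rho'<\rho$ be another level in $\mathcal R$. By (b) and \eqref{eq:A}, each point $y$ selected at level $\rho$ satisfies
\[
E_{\rho+\varepsilon/2}(y)\subseteq\bA_\rho\subseteq\bA_{\rho'+2\varepsilon}.
\]
By (a), each point $x$ selected at level $\rho'$ lies in $\X\setminus\bA_{\rho'+2\varepsilon}$, and hence outside $y+(\rho+\varepsilon/2)\bB$. If we concatenate the lists from the highest level to the lowest, the whole sequence therefore satisfies the hypothesis of Proposition~\ref{pr:pack}, with $\varepsilon/2$ in place of $\varepsilon$. Its length is at most $P_a(\varepsilon)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider system~\eqref{eq:sys} with $n\ge2$, a closed target $\Omega$, and $\delta\in(0,1]$.\\
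\textbf{(i)} For all levels $0\le\rho_1<\dots<\rho_m\le1$ with $\rho_{i+1}-\rho_i\ge\delta$,
\begin{equation}\label{eq:budget}
\sum_{i=1}^mT(\rho_i,\delta)\le C_n\,\frac{\vol(\X-\bB)}{V_{\rho_1}(\delta)} .
\end{equation}
\textbf{(ii)} If $\Omega$ is a RCIS at level $\rho\in[0,1]$, then law~\eqref{eq:law} brings every state of $\bA_{\rho+\delta}$ into $\Omega$ within $T(\rho,\delta)\le C_n\vol(\X-\bB)/V_\rho(\delta)$ steps, and keeps it there. In particular, $\Omega$ is robustly locally attractive at level $\rho$ if $\Omega\subseteq\inte_\X\bA_{\rho+\delta}$.\\
\textbf{(iii)} If $\Omega$ is a RCCS at level $\rho\in[0,1]$, then it is robustly locally attractive, and (ii) covers any given compact subset of $\bD_\rho$ once $\delta$ is small enough.
\end{theorem}
\begin{proof}
(i) Write $P=P_{\rho_1}$ and $\delta_l=2^l\delta$, and let $L$ be the largest integer with $\delta_L\le1$. Since $m\le1+1/\delta<1+2^{L+1}$, we have $m\le2^{L+1}$. Composing controllable sets gives $T(\rho,\varepsilon)\le t(\rho,\varepsilon)+T(\rho,2\varepsilon)$, and so
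\[
T(\rho_i,\delta)\le\sum_{l=0}^{L-1}t(\rho_i,\delta_l)+T(\rho_i,\delta_L).
\]
For $l<L$, split the indices $i$ into residue classes modulo $2^{l+1}$. The levels in one class are at least $2\delta_l$ apart, so Proposition~\ref{pr:joint} yields
\[
\sum_it(\rho_i,\delta_l)\le m+2^{l+1}P(\delta_l).
\]
Its last claim yields $\sum_iT(\rho_i,\delta_L)\le m+2^{L+1}P(\delta_L)$. Hence
\[
\sum_iT(\rho_i,\delta)\le(L+1)2^{L+1}+\sum_{l=0}^L2^{l+1}P(\delta_l).
\]
As $n\ge2$, Proposition~\ref{pr:scale} gives $P(\delta_l)\le C_n2^{-3l/2}P(\delta)$, so the last sum is at most $C_nP(\delta)$. Taking $l=L$ and using $P(\delta_L)\ge1$ gives $2^{3L/2}\le C_nP(\delta)$, which bounds the first term as well. Finally, $V_{\rho_1}(\delta/2)\ge2^{-n}V_{\rho_1}(\delta)$, and \eqref{eq:budget} follows.

(ii) Apply (i) with $m=1$, and recall that law~\eqref{eq:law} takes at most $\kappa_\rho(x)$ steps.

(iii) This follows from (ii) and Proposition~\ref{pr:rccs}.
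\end{proof}

\begin{remark}
At $\rho=0$, part (iii) contains the attractivity theorem of \cite{anderson2025}. Their attractivity guarantee (AG) function is constant on the level sets of $\kappa_\rho$, so it takes at most $T(\rho,\delta)+1$ values on $\bA_{\rho+\delta}$. The right-hand side of \eqref{eq:budget} does not depend on the maps $f_\sigma$, on their number, or on the target.
\end{remark}

\begin{remark}
The condition in (ii) is strictly weaker than contractivity. For $f_\sigma(x,w)=(x_2,0)$ on $\X=[-2,2]^2$, the set $\Omega=[-1,1]^2$ is a RCIS but not a RCCS at level $0$, and $\bA_\delta=\X$ for small $\delta$. Moreover, for a given set $K$ of initial states, asking for a margin excludes at most one level: if $K\subseteq\bD_\rho$ but $K\not\subseteq\bA_{\rho+\delta}$ for all $\delta>0$, then $\rho=\max\{r\colon K\subseteq\bA_r\}$.
\end{remark}

\subsection{Typical and exceptional levels}
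For a fixed system, \eqref{eq:budget} improves on the worst case by almost a full power of $\delta$ at almost every level. Define the \emph{transient exponent}
\[
\tau(\rho):=\limsup_{\delta\to0}\frac{\log(1+T(\rho,\delta))}{\log(1/\delta)} .
\]

\begin{corollary}\label{cor:typical}
We have $\tau(0)\le n$ and, for almost every $\rho\in(0,1]$,
\begin{equation}\label{eq:ae}
T(\rho,\delta)=O\big(\delta\log^2(1/\delta)/v(\delta)\big)\quad\text{as }\delta\to0.
\end{equation}
If $v(\delta)\asymp\delta^\alpha$, then the following also hold.\\
\textbf{(i)} On $(0,1]$, $\tau\le\alpha$ everywhere and $\tau\le\alpha-1$ almost everywhere.\\
\textbf{(ii)} $\dim_H\{\rho\in(0,1]\colon\tau(\rho)\ge\alpha-s\}\le s$ for $s\in[0,1]$.\\
\textbf{(iii)} If $\Omega$ is a RCCS at level $b\in(0,1]$, then, for almost every $\rho\in(0,b)$, the set $\bD_\rho\setminus\bC^k_\rho(\Omega)$ has outer measure $O\big((k^{-1}\log^2k)^{1/(\alpha-1)}\big)$ as $k\to\infty$.\\
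The implied constants may depend on $\rho$ and on the system.
\end{corollary}
\begin{proof}
The bounds $\tau(0)\le n$ and $\tau\le\alpha$ follow from \eqref{eq:budget} with $m=1$. Fix $a>0$ and put $\delta_j=2^{-j}$. Given $\theta_j>0$, apply \eqref{eq:budget} and \eqref{eq:Vv} to a maximal $\delta_j$-separated subset of
\[
Z_j=\{\rho\in[a,1]\colon T(\rho,\delta_j)\ge\theta_j/v(\delta_j)\}.
\]
It follows that $Z_j$ is covered by at most $C/\theta_j$ intervals of length $2\delta_j$, with $C$ independent of $j$.

For $\theta_j=j^2\delta_j$ the total length of all these intervals is finite, so almost every level lies in only finitely many $Z_j$. Monotonicity of $T$ in $\delta$ and \eqref{eq:scale} then give \eqref{eq:ae} on $[a,1]$. For $\theta_j=\delta_j^{s'}$ with $s'>s$, each $\rho\in[a,1]$ with $\tau(\rho)\ge\alpha-s$ lies in infinitely many $Z_j$. Since $\sum_j\delta_j^{s''-s'}<\infty$ for all $s''>s'$, these levels form a set of dimension at most $s'$. Letting $s'\downarrow s$ and $a\downarrow0$ proves \eqref{eq:ae}, (i) and (ii).

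For (iii), note that $\alpha\ge3/2$ by \eqref{eq:scale}. On $(0,b)$ the sets $\bD_\rho$ are open in $\X$, and the monotone function $\vol\bD_\rho$ is differentiable almost everywhere. Take a level where it is differentiable and \eqref{eq:ae} holds. Let $\delta$ be a large constant multiple of $(k^{-1}\log^2k)^{1/(\alpha-1)}$. For large $k$ we have $T(\rho,\delta)\le k$, so $\bD_\rho\setminus\bC^k_\rho(\Omega)$ lies in $\bD_\rho\setminus\bD_{\rho+\delta}$, whose volume is $O(\delta)$.
\end{proof}

The use of almost everywhere differentiability in (iii) follows the monotonicity argument of \cite{struwe1988}.

\begin{example}
The planar linear examples of \cite{anderson2025} use two uncertainty shapes, a square and a disc. Let $n=2$ and let \eqref{eq:sys} be arbitrary. If $\bB$ is a square, the reaching time is $O(\delta^{-2})$ at every level in $(0,1]$, and $O(\delta^{-1}\log^2(1/\delta))$ at almost every one. If $\bB$ is a disc, the bounds are $O(\delta^{-3/2})$ and $O(\delta^{-1/2}\log^2(1/\delta))$. In the setting of (iii), the first $k$ controllable sets miss an area $O(k^{-1}\log^2k)$ of the domain of attraction for the square, and $O(k^{-2}\log^4k)$ for the disc.
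\end{example}

\section{Nonlinear Case Study: Slowest Dynamics}\label{sec:sharp}
To show that the time bounds are sharp, it suffices to take identical modes $f_\sigma(x,w)=g(x)$, so that level $\rho$ is
\begin{equation}\label{eq:add}
x(k+1)=g(x(k))+w(k),\qquad w(k)\in\rho\bB .
\end{equation}
The state will descend through thin layers. Each layer is tuned to one level, at which the uncertainty can force a long tour before the layer is left. In this section, $c$ and $C$ denote positive constants that depend only on $\bB$.

Fix $b\in[0,1]$ and $\delta\in(0,1]$. Let $\ell$ attain the minimum in $V_b(\delta)$, and choose $e\in\bB$ with $\ell(e)=1$. We write points as $p+he$, or $(p,h)$, with $p\in\ker\ell$, and call $h$ the \emph{height}. Lengths in $\ker\ell$ are measured in units of the radius of the largest Euclidean ball in $\bB$ centred at $0$. These coordinates distort distances and volumes by factors between $c$ and $C$.

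Let $H=\{z\in(b+\delta)\bB\colon\ell(z)\ge b\}$, and let $\Pi$ be its image under $(p,h)\mapsto p$. The set $\Pi$ contains the ball of radius $\delta$ about $0$, since $be+\delta(\bB\cap\ker\ell)\subseteq H$. The length of the fibre of $H$ over $p$ is concave on $\Pi$ and equals $\delta$ at $0$, so $\delta\vol_{n-1}\Pi\le CV_b(\delta)$.

Choose $\zeta_1,\dots,\zeta_{n-1}\in\Pi$ successively, with $\zeta_i$ at the largest possible distance $\gamma_i$ from the linear span of its predecessors. Use their Gram--Schmidt basis for $p$. Then $\gamma_1\ge\dots\ge\gamma_{n-1}\ge\delta$, and $|p_i|\le\gamma_i$ on $\Pi$. The simplex with vertices $0,\zeta_1,\dots,\zeta_{n-1}$ lies in $\Pi$, and so
\begin{equation}\label{eq:prod}
\delta\,\gamma_1\cdots\gamma_{n-1}\le CV_b(\delta).
\end{equation}
For $r\in[0,b]$ and $(p,h)\in(r+\delta)\bB$, we have
\begin{equation}\label{eq:narrow}
h\ge r-\delta\ \Longrightarrow\ |p_i|\le2\gamma_i\ \text{ for all }i,
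\end{equation}
because the midpoint of $(p,h+b-r)$ and $(0,b+\delta)$ is then in $H$.

\begin{proposition}\label{pr:block}
Let $Q\subset\R^{n-1}$ be a coordinate cube of side $d$, and let $b=r_0\ge r_1\ge\dots\ge r_J\ge0$ satisfy $r_{j-1}-r_j\le\delta$. Let $\varphi\colon\R\to\R$ be the continuous function that equals $2j\delta-r_j$ on $[2j\delta,(2j+1)\delta]$ for $0\le j\le J$, is affine between these intervals, and is constant on the two remaining half-lines. There are $\xi_1\in Q$, an integer $M\ge c\,d^{n-1}\delta/V_b(\delta)$, and a $C$-Lipschitz map
\[
g(p,h)=\big(\psi(p),\,\varphi(h)-\beta(p)\big)
\]
on $\R^n$, with $\psi(p)\in Q$ and $0\le\beta\le2\delta$, for which system~\eqref{eq:add} has the following properties.\\
\textbf{(a)} At level $r_j+\delta$, every trajectory from $\{h\le(2j+1)\delta\}$ stays in this set, and lies in $\{h\le\delta\}$ from time $jM$ on.\\
\textbf{(b)} If $r_j=r_{j-1}=\dots=r_{j-I+1}$ with $1\le I\le j$, then some level-$r_j$ trajectory from $(\xi_1,2j\delta)$ lies in $Q\times[2\delta,\infty)$ at times $0,\dots,IM-1$.
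\end{proposition}
\begin{proof}
By translation, take $Q=[0,d]^{n-1}$. Consider the nodes $\xi(\nu)=(8\gamma_i\nu_i)_i$, with integers $0\le\nu_i\le d/(8\gamma_i)$, and the disjoint boxes $R(\nu)=\xi(\nu)+\prod_i[-2\gamma_i,2\gamma_i]$. Their number $M$ is at least $\prod_id/(8\gamma_i)$, and \eqref{eq:prod} gives the stated bound.

Order the values of each $\nu_i$ cyclically, going up through the even values and down through the odd ones. Consecutive values then differ by at most $2$. Let $\Theta$ always advance $\nu_1$, and advance $\nu_i$ exactly when $\nu_1=\dots=\nu_{i-1}=0$. Each full cycle of the first $i-1$ digits advances digit $i$ once, so $\Theta$ is a single cycle of length $M$. Set $\psi=\xi(\Theta\nu)$ on $R(\nu)$, and note that $|\psi_l(p)-p_l|\le18\gamma_l$ there.

Suppose that $p\in R(\nu)$ and $p'\in R(\nu')$, where $\nu$ and $\nu'$ first differ at index $i$. Then $\|p-p'\|_\infty\ge4\gamma_i$. For $l<i$ we have $\psi_l(p)=\psi_l(p')$, while for $l\ge i$
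\[
|\psi_l(p)-\psi_l(p')|\le|p_l-p'_l|+36\gamma_l\le10\|p-p'\|_\infty .
\]
Extend each $\psi_l$ to $\R^{n-1}$ with the same Lipschitz constant, by McShane's theorem, and truncate it to $[0,d]$.

Number the nodes $\xi_1,\dots,\xi_M$ and their boxes $R_1,\dots,R_M$ along the cycle, and put
\[
\beta(p)=2\min\Big\{\delta,\ \min_{i<M}\|p-\xi_i\|_\infty\Big\},
\]
with $\beta\equiv2\delta$ if $M=1$. Then $\beta(\xi_i)=0$ for $i<M$, and $\beta=2\delta$ outside $R_1\cup\dots\cup R_{M-1}$. The function $\varphi$ is non-decreasing with slope at most $3$. Hence $g$ is $C$-Lipschitz.

(a) Let $h\le(2j+1)\delta$ and $w=(w_p,w_h)\in(r_j+\delta)\bB$. The next height satisfies
\[
h^+\le2j\delta-r_j-\beta(p)+w_h\le(2j+1)\delta .
\]
If $h^+>(2j-1)\delta$, then $\beta(p)<2\delta$ and $w_h>r_j-\delta$. The first inequality puts $p$ in some $R_i$ with $i<M$. The second, with \eqref{eq:narrow}, puts $p^+=\xi_{i+1}+w_p$ in $R_{i+1}$. This cannot happen $M$ times in a row, so the height is at most $(2j-1)\delta$ within $M$ steps. Since $r_{j-1}\ge r_j$, induction on $j$ proves (a).

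(b) Take $w(k)=r_je$ for all $k$. The state visits $\xi_1,\dots,\xi_M$ at height $2j\delta$, moves to $(\xi_1,2(j-1)\delta)$, and repeats the tour in each of the $I$ layers.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $n\ge2$.\\
\textbf{(i)} Let $\delta$ and $\rho_1<\dots<\rho_m$ be as in Theorem~\ref{th:main}, and let $N_1,\dots,N_m\in\N$ satisfy $\sum_iN_i\le1/V_{\rho_m}(\delta)$. There is a system~\eqref{eq:add} on a ball $\X$, with a target that is a RCCS at every $\rho_i$, such that $T(\rho_i,\delta)\ge N_i$ for all $i$. The radius of $\X$ and the Lipschitz constant of $g$ are bounded in terms of $\bB$ alone.\\
\textbf{(ii)} Let $\bB$ be the Euclidean unit ball. There is one Lipschitz system~\eqref{eq:add}, with a target that is a RCCS at every level in $[0,1)$, such that on $(0,1)$ we have $\tau=(n-1)/2$ almost everywhere, $\tau=(n+1)/2$ on a dense set, and
\[
\dim_H\{\rho\colon\tau(\rho)\ge\tfrac{n+1}2-s\}=s\quad\text{for all }s\in[0,1].
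\]
\end{theorem}
\begin{proof}
(i) Use Proposition~\ref{pr:block} with $b=\rho_m$ and $Q=[0,1]^{n-1}$; its integer $M$ does not depend on the sequence $(r_j)$. Let $r_1,\dots,r_J$ contain each $\rho_i$ at least $\lceil N_i/M\rceil$ times, with intermediate values inserted to keep the steps at most $\delta$. This is possible with
\[
J\le\sum_iN_i/M+m+1/\delta\le C/\delta .
\]
Then $g$ is bounded by $C$, and we take a ball $\X$ of radius $C$ containing $g(\R^n)+2\bB$ and $Q\times[0,2J\delta]$. Let $\Omega=\X\cap\{h\le\delta\}$. At levels up to $b$, its successors have height at most $0$, so it is a RCCS. If $N_i\ge1$, let $j$ be the last index with $r_j=\rho_i$. The state $(\xi_1,2j\delta)$ lies in $\bD_{\rho_i+\delta}$ by (a), and has $\kappa_{\rho_i}\ge N_i$ by (b).

(ii) We place systems of decreasing scale side by side, using standard coordinates and $b=1$.

\emph{The blocks.} Let $(s_k)_{k\ge1}$ list the rationals in $(0,1]$, each infinitely often. Put
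\begin{gather*}
d_k=2^{-k},\qquad m_k=2^{k^2+6},\\
I_k=\lceil m_k^{1/s_k-1}\rceil,\qquad\delta_k=1/(m_kI_k).
\end{gather*}
Then $\frac12m_k^{-1/s_k}\le\delta_k\le m_k^{-1/s_k}$, so $I_k\ge\delta_k^{s_k-1}$. Also $d_k^2\ge32/m_k$ and $\log d_k/\log\delta_k\to0$.

Let $Q_k\subset Q_k^+$ be the cubes in $\R^{n-1}$ with centre $(10d_k,0,\dots,0)$ and sides $d_k$ and $4d_k$. For $l>k$, the cubes $Q_k^+$ and $Q_l^+$ are at least $2d_k$ apart. For block $k$, start from $r_0=1$ and alternate $I_k$ steps of size $0$ with $I_k$ downward steps of size $\delta_k$, until $r_J=0$ at $J=2/\delta_k$. Each value $i/m_k$, $1\le i\le m_k$, occurs at least $I_k$ times among $r_1,\dots,r_J$, and
\begin{equation}\label{eq:rj}
0\le r_j-(1-j\delta_k/2)\le1/(2m_k).
\end{equation}
Let $g_k$, $\varphi_k$ and $M_k\ge c\,d_k^{n-1}\delta_k^{-(n-1)/2}$ be given by Proposition~\ref{pr:block} for $Q_k$, $\delta_k$ and this sequence.

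\emph{Gluing.} Let $\varphi_0(h)=\frac54h-1$ on $[0,4]$, extended continuously by constants. From \eqref{eq:rj} we get $0\le\varphi_0-\varphi_k\le2/m_k$ where $\varphi_k$ is constant, and hence everywhere by interpolation. On $Q_k^+\times\R$, the map $g_k(p,h)-(0,\varphi_0(h))$ is therefore $C$-Lipschitz, has norm at most $Cd_k$, and has non-positive last component. By the separation of the cubes, these maps define one Lipschitz map on $\bigcup_kQ_k^+\times\R$. Extending and truncating its components, we obtain a bounded Lipschitz map $g$ on $\R^n$ that equals $g_k$ on $Q_k^+\times\R$ and whose last component is at most $\varphi_0(h)$.

Let $\X$ be a ball containing $g(\R^n)+2\bB$ and all $Q_k\times[0,4]$, and let $\Omega=\X\cap\{h\le0\}$. At a level $\lambda<1$, the successors of $\Omega$ have height at most $\lambda-1<0$, so $\Omega$ is a RCCS. With $h^*=4(1-\lambda)$, a height $h\in[0,h^*)$ is followed by $h^+\le h^*-\frac54(h^*-h)$. Consequently,
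\begin{equation}\label{eq:base}
\X\cap\{h<4(1-\lambda)\}\subseteq\bD_\lambda .
\end{equation}

\emph{Slow states.} Fix $k$ and $r=i/m_k\in(0,1-2\delta_k]$. Let $j$ be the last index with $r_j=r$ in block $k$, let $x=(\xi_1,2j\delta_k)$, and put $\lambda=r+\delta_k$. We claim that $x\in\bD_\lambda$. A level-$\lambda$ trajectory from $x$ follows $g_k$ as long as $p\in Q_k^+$. If it does so forever, then by (a) it reaches a height at most $\delta_k<4(1-\lambda)$. Otherwise, the step at which it first leaves has $\|w_p\|>d_k$, and thus $w_h\le\lambda-d_k^2/2$. By (a) and \eqref{eq:rj}, the height after this step is at most
\[
(2j+1)\delta_k-\frac{d_k^2}2\le4(1-\lambda)+\frac7{m_k}-\frac{16}{m_k}.
\]
In both cases, \eqref{eq:base} proves the claim.

By (b), $\kappa_\rho(x)\ge I_kM_k$ for all $\rho\ge r$. Hence, for every $\rho\in(r,r+\delta_k/2)$,
\begin{equation}\label{eq:slow}
T(\rho,\delta_k/2)\ge c\,d_k^{n-1}\,\delta_k^{\,s_k-(n+1)/2}.
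\end{equation}

\emph{The slow levels.} For rational $s\in(0,1]$, let $\Gamma_s$ be the set of $\rho\in(0,1)$ that lie in infinitely many intervals $(i/m_k,\,i/m_k+\delta_k/2)$ with $i\in\mathbb Z$ and $s_k=s$. By \eqref{eq:slow}, $\tau\ge(n+1)/2-s$ on $\Gamma_s$. Each $\Gamma_s$ is a dense $G_\delta$ set, and so is their intersection, on which $\tau\ge(n+1)/2$.

For $s=1$ we have $\delta_k=1/m_k$. Thus $\Gamma_1$ occupies at least half of every subinterval of $(0,1)$, and has full measure by the Lebesgue density theorem.

For the dimension, we use the mass transference principle of \cite{beresnevich2006} in the following form. Let $0<s'<1$, and consider intervals with radii $\varrho_l\to0$. If the concentric intervals with radii $\varrho_l^{s'}$ cover almost every point of $(0,1)$ infinitely often, then the points of $(0,1)$ lying in infinitely many of the original intervals form a set of dimension at least $s'$. Here $(\delta_k/4)^{s'}\ge1/m_k$ whenever $s'<s=s_k$ and $k$ is large, so $\dim_H\Gamma_s\ge s$. Irrational $s$ are handled by rational approximation from below. All the reverse inequalities are given by Corollary~\ref{cor:typical}.
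\end{proof}

\begin{remark}
Part (i) matches \eqref{eq:budget} up to constants for a single level, including $\rho=0$, and, by \eqref{eq:Vv}, for any family of levels in a fixed interval $[a,1]$ with $a>0$. In that range, the bound on the sum is thus the only obstruction to being slow at several levels at once. The system in (i) depends on $\delta$, whereas the one in (ii) does not.
\end{remark}

\section{Conclusion}
We turned the attractivity of contractive sets for uncertain nonlinear switched systems into a sharp quantitative statement, which extends to invariant sets approached with a margin. In dimension $n\ge2$, the reaching times at separated uncertainty levels share one budget, determined by the caps of the additive disturbance shape. For Euclidean disturbances, this gives the optimal transient exponent at every level, at almost every level, and on exceptional sets of every dimension.

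The results bound the number of controllable sets, and not the cost of computing each of them. We have not optimised the constants, the logarithm in \eqref{eq:ae}, or the volume estimate in Corollary~\ref{cor:typical}(iii). The slow systems constructed here are only Lipschitz, and the optimal exponents for dynamics with bounded higher derivatives remain to be found.

\end{document}
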